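\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Normal{\mathcal{N}}
\def\SE{\widehat{SE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\arccot}{arccot}

\title[How many folds does a simultaneous band need?]{How many folds does a simultaneous jackknife band need? Fixed-$V$ validity and the price of an unknown correlation matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A simultaneous confidence band from the $V$-fold jackknife needs a critical value that depends on the correlation matrix of the $m$ estimates, and only $V$ vectors of pseudo-values are available to learn that matrix. We ask how much wider than the known-correlation band a band must be if it is to cover under every correlation matrix, and we answer in the Gaussian limit experiment of the jackknife. We construct a rotation band, computed from the same $V$ refits, whose coverage is at least nominal for every $V\ge3$, every $m$ and every correlation matrix. Its median critical value is asymptotically no larger than the known-correlation value whenever $m^{1/V}=o(V)$. Conversely, every valid critical value exceeds the known-correlation value, in the worst case, by a factor of order at least $m^{1/(V-1)}/V$. The number of folds at which the unknown correlation stops costing width is therefore $(1+o(1))\log m/\log\log m$. The usual plug-in band needs many more folds. It is uniformly valid if and only if $V/\log^2m\to\infty$, and its coverage can tend to zero while the effective rank tends to one.
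\end{abstract}

\maketitle

\section{Introduction}

Survival curves, dose-response curves and other functional parameters are usually reported with a simultaneous confidence band. The standard band multiplies every pointwise standard error by one critical value, a quantile of the largest Studentized error. This quantile depends on the correlations among the estimates. Exploiting them is what makes the band narrower than a Bonferroni band.

\citet{LEV2026} build such a band from the $V$-fold jackknife, which needs only $V$ refits of the estimator. They identify the fixed-$V$ limit law of the Studentized errors in terms of the influence-function correlation matrix $R$, and they substitute the correlation matrix $\hat R$ of the pseudo-values. They prove validity for a fixed number $m$ of grid points as $V\to\infty$. For small $V$ they give simulations and a heuristic based on the effective rank of $R$.

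In their applications $V$ is at most $20$ and $m$ is as large as $91$, so $\hat R$ is noisy and singular. This raises a question that does not depend on any particular calibration method. \emph{What does it cost not to know $R$, and how many folds are needed before the cost disappears?} We measure the cost by comparing a critical value that is valid for every $R$ with the oracle critical value, which uses the same standard errors but knows $R$.

Our contributions are fourfold. First, we determine when the plug-in band works: as $m\to\infty$, it is uniformly valid exactly when $V/\log^2m\to\infty$, and a small effective rank gives no protection (Theorem~\ref{thm:plugin}). Second, we give a rotation band that is valid for all $V\ge3$, $m$ and $R$ (Theorem~\ref{thm:valid}). Its width is controlled, with no dependence on $m$, by that of an oracle with one fold fewer (Theorem~\ref{thm:onefold}). Third, we show that the lost fold is asymptotically free as long as $m^{1/V}=o(V)$ (Theorem~\ref{thm:upper}). This range includes grids that are superexponentially large in $V$, where no Gaussian approximation to the Studentized maximum is available. Finally, we prove that no valid critical value can go substantially further (Theorem~\ref{thm:lower}). Together these results show that the smallest possible worst-case inflation of the width has order
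\[
1+\frac{m^{1/(V-1)}}{V}
\]
when $\log m\le V^2$ and when $V$ is fixed. The transition from no cost to unbounded cost occurs at $V=(1+o(1))\log m/\log\log m$ (Corollary~\ref{cor:minimax}).

\begin{table}[htbp]
\centering
\caption{Three critical values for the $V$-fold jackknife band. Every entry refers to the worst case over $R$ in the Gaussian fold model.}
\small
\begin{tabular}{lccc}
\toprule
Feature & Plug-in & Bonferroni & Rotation\\
\midrule
Valid for fixed $V$ and all $m$ & No & Yes & Yes\\
Valid as $m\to\infty$ & Iff $V\gg\log^2m$ & Always & Always\\
Valid with oracle width & Needs $V\gg\log^2m$ & No & If $V\ge\frac{(1+\epsilon)\log m}{\log\log m}$\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:related} and~\ref{sec:notation} review earlier work and set up the model. Section~\ref{sec:plugin} treats the plug-in band. Sections~\ref{sec:rotation} and~\ref{sec:properties} define and analyze the rotation band, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:discussion} discusses scope. All proofs are in Appendix~\ref{app:proofs}.

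\section{Related Work}\label{sec:related}

Substituting an estimated correlation matrix into the law of a maximum is standard in fixed dimension \citep{Hothorn2008}. In growing dimension it is justified by Gaussian and bootstrap approximation \citep{CCK2013,CCKK2022}. With $V$ in the role of the sample size, the general bounds of \citet{CCKK2022} require $\log^5m=o(V)$. A recent preprint \citep{Widths2027} studies the excess width of simultaneous intervals for high-dimensional means under moment conditions, and shows that it can vanish even where uniform Gaussian approximation is impossible. In our problem the fold averages are already Gaussian, and the difficulty is that there are very few of them. \citet{FanHallYao2007} meet the condition $\log m=o(\sqrt V)$ in a study of marginal tail errors. The plug-in jackknife band has exact marginals, so its failure at the same scale comes from the estimated dependence alone.

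Our construction combines two existing ideas. One is the exact rotation test for Gaussian data \citep{Langsrud2005,Solari2014}. The other converts a randomization test into a confidence region by bounding the contribution of the unknown mean \citep{ABR2010,Csaji2015}. The closest work is \citet{Zinovev2026}, who does this for sign flips through a fixed-point equation, including a Studentized version. That version is also valid for every $R$ in our model, though it does not always give a finite band. His asymptotic efficiency theorems concern the unstudentized threshold, and they give exact limiting coverage for $\log m=o(V^{1/3})$. Our statistic \eqref{eq:C} is a rotation analogue of his fixed point, and we claim no novelty for the principle behind Theorem~\ref{thm:valid}. To our knowledge, the width guarantees up to $m^{1/V}=o(V)$, the matching lower bound and the threshold for the plug-in band are new.

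The lower bound uses a phenomenon familiar from random field theory: a $t$-field becomes unbounded when its index set has too many dimensions relative to its degrees of freedom \citep{Worsley1994}. We show that the pseudo-values cannot reveal on which side of this boundary they lie.

\section{Notation}\label{sec:notation}

Split $n$ i.i.d.\ observations into $V\ge3$ equal folds, and put $\nu=V-1$. Let $P_n$ be the empirical measure and $P_{n,-v}$ its version without fold $v$. For estimators $\hat\Psi_j$ of parameters $\Psi_j$, $j=1,\dots,m$, the pseudo-values and standard errors are
\begin{gather*}
IC^{(j)}(v)=V\hat\Psi_j(P_n)-\nu\hat\Psi_j(P_{n,-v}),\\
\SE_j^2=\frac1{V\nu}\sum_{v=1}^V\big\{IC^{(j)}(v)-\overline{IC}^{(j)}\big\}^2 .
\end{gather*}
We study bands of the form $\hat\Psi_j(P_n)\pm c\,\SE_j$ at a fixed level $\alpha\in(0,1/2)$.

\begin{assumption}\label{ass:AL}
For each $j$ and each $Q\in\{P_n,P_{n,-1},\dots,P_{n,-V}\}$, we have $\hat\Psi_j(Q)-\Psi_j=Q\varphi_j+o_p(n^{-1/2})$. The influence functions $\varphi_j$ have mean zero and a finite covariance matrix $\Sigma$ with positive diagonal.
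\end{assumption}

This is the fixed-$V$ setting of \citet[Theorem~4]{LEV2026}. The pseudo-value $IC^{(j)}(v)$ equals $\Psi_j$ plus the average of $\varphi_j$ over fold $v$, up to $o_p(n^{-1/2})$. Hence the $V\times m$ matrix with entries $\sqrt{n/V}\{IC^{(j)}(v)-\Psi_j\}$ converges in law to a matrix with i.i.d.\ $\Normal_m(0,\Sigma)$ rows. We call this limit the \emph{Gaussian fold model}. It holds exactly for the mean of a Gaussian sample. All results except Corollary~\ref{cor:jack} are stated in this model, and $\Sigma$ may be singular.

Multiply the limit matrix by a fixed orthogonal matrix with first row $V^{-1/2}(1,\dots,1)$. The result $Z$ has the same law. Write its columns as $z_j=(X_j,Y_j)\in\R\times\R^\nu$. The vector $X$ is the unobserved estimation error. The matrix $Y$ is equivalent to the centered pseudo-values and is independent of $X$. With $|\cdot|$ the Euclidean norm and $a_j=Y_j/|Y_j|$, the jackknife correlation matrix is $\hat R=(\langle a_j,a_k\rangle)$. The band covers every $\Psi_j$ exactly when $M\le c$, where
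\[
M=\sqrt\nu\,\max_{j}\frac{|X_j|}{|Y_j|}.
\]
The law of $M$ is continuous and depends only on $V$ and the correlation matrix $R$ of $\Sigma$. Its $(1-\alpha)$-quantile $q_\alpha(R,V)$ is the \emph{oracle critical value}. A \emph{rule} is a measurable function $c\in[0,\infty]$ of $Y$ and of independent randomization. It is \emph{valid} if $P_\Sigma(M>c)\le\alpha$ for every $\Sigma$.

Let $(g_0,g)\in\R\times\R^\nu$ be standard Gaussian and independent of $Z$. Put $X_j'=\langle g,Y_j\rangle/|g|$, and let $Y_j'\in\R^{\nu-1}$ be the coordinates of $Y_j$ in an orthonormal basis of $g^\perp$. By rotation invariance, the matrix with columns $(X_j,X_j',Y_j')$ has the law of $Z$. Thus the observable statistic
\begin{equation}\label{eq:Mprime}
M'=\sqrt\nu\,\max_j\frac{|X_j'|}{|Y_j'|}
\end{equation}
is distributed as $\sqrt{\nu/(\nu-1)}$ times the statistic $M$ for $V-1$ folds.

Finally, $w=w(R)$ denotes the expected maximum modulus of a $\Normal_m(0,R)$ vector, so $\sqrt{2/\pi}\le w\le\sqrt{2\log(2m)}$. In the Gaussian fold model, $O_p$ bounds are uniform in $V$, $m$ and $R$, and limits are taken along arbitrary sequences of these.

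\section{The Plug-in Band}\label{sec:plugin}

Apart from Monte Carlo error, the band of \citet{LEV2026} uses $\hat q=q_\alpha(\hat R,V)$. Their heuristic is to choose $V$ at least twice the effective rank $m/\lambda_{\max}(\hat R)$.

\begin{theorem}[Threshold for the plug-in band]\label{thm:plugin}
\leavevmode
\begin{enumerate}
\item[(i)] If $w(R)^4/V\to0$, then $P(M\le\hat q)\to1-\alpha$.
\item[(ii)] Let $m\to\infty$ and $(\log m)/\sqrt V\to\lambda\in(0,\infty]$. There are correlation matrices for which the effective ranks of $R$ and $\hat R$ tend to one and
\[
\limsup P(M\le\hat q)<1-\alpha .
\]
If $\lambda=\infty$, and in particular if $V$ is fixed, then $P(M\le\hat q)\to0$ for these matrices.
\end{enumerate}
Consequently, as $m\to\infty$, the worst-case coverage over $R$ tends to $1-\alpha$ if and only if $V/\log^2m\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
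\end{proof}

The simulated components all live in a space of dimension $\nu$. They therefore exceed a high level in clusters even when the true components are independent, and the simulated maximum is too small. Part~(i) gives a dimension-free sufficient condition in terms of $w(R)$, and part~(ii) shows that the effective rank cannot play this role.

\section{The Rotation Band}\label{sec:rotation}

For a unit vector $u\in\R^V$, let $D(u)\in[0,\pi/2]$ be its spherical distance to the set $\{\pm z_j/|z_j|\}$, and put $M(u)=\sqrt\nu\cot D(u)$. Then $M=M(e_0)$, where $e_0=(1,0,\dots,0)$. An exact rotation test compares $M$ with $M(u)$ for uniform $u$. The value $M(u)$ involves the unobserved $X$, so we replace it by a statistic that depends only on $\hat R$ and the random draw. Define
\[
r=|(g_0,g)|,\qquad s=|g_0|,\qquad \mu=\max_j|\langle g,a_j\rangle|,
\]
and
\begin{equation}\label{eq:C}
C=\sqrt\nu\times
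\begin{cases}
\dfrac{\mu}{r-s}, & \mu^2\le s(r-s),\\[2ex]
\Big(\dfrac{s^2+\mu^2}{r^2-s^2-\mu^2}\Big)^{1/2}, & \mu^2>s(r-s).
\end{cases}
\end{equation}
The two expressions agree when $\mu^2=s(r-s)$.

\begin{lemma}[Envelope]\label{lem:envelope}
Let $u=(g_0,g)/r$. Almost surely, $M(u)\ge M$ implies $C\ge M$. Moreover,
\[
M'\le C\le M'\big(1+2|g_0|/|g|\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The \emph{rotation band} uses the critical value
\[
\hat c=\inf\{t:P(C>t\mid Y)\le\alpha\}.
\]
Algorithm~\ref{alg:rotation} computes its Monte Carlo version $\hat c_B$ directly from the pseudo-values. It needs no further refits.

\begin{algorithm}[htbp]
\caption{Rotation band for the $V$-fold jackknife}\label{alg:rotation}
\begin{algorithmic}[1]
\STATE \textbf{Input:} estimates, pseudo-values, level $\alpha$, and $B$ with $\alpha(B+1)\ge1$.
\STATE Center the $V$ pseudo-values of component $j$ and scale them to a unit vector $\tilde a_j\in\R^V$.
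\FOR{$b=1$ \TO $B$}
\STATE Draw $\eta\sim\Normal_V(0,I)$.
\STATE Set $r=|\eta|$, $s=|\sum_v\eta_v|/\sqrt V$ and $\mu=\max_j|\langle\eta,\tilde a_j\rangle|$. Compute $C_b$ from \eqref{eq:C}.
\ENDFOR
\STATE Let $\hat c_B$ be the $\lfloor\alpha(B+1)\rfloor$-th largest of $C_1,\dots,C_B$.
\STATE \textbf{Return} $\hat\Psi_j(P_n)\pm\hat c_B\,\SE_j$ for $j=1,\dots,m$.
\end{algorithmic}
\end{algorithm}

\section{Properties of the Rotation Band}\label{sec:properties}

\subsection{Fixed $V$ results}

Coverage requires no condition linking $V$, $m$ and $R$.

\begin{theorem}[Validity]\label{thm:valid}
For all $V\ge3$ and $m\ge1$, the rules $\hat c$, $\hat c_B$ and $\min\{\hat c,\,t_{\nu,1-\alpha/(2m)}\}$ are valid.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{corollary}[Semiparametric bands at fixed $V$]\label{cor:jack}
Under Assumption~\ref{ass:AL}, with $V$, $m$ and $B$ fixed,
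\[
\liminf_{n\to\infty}P\big(|\hat\Psi_j(P_n)-\Psi_j|\le\hat c_B\SE_j\ \text{for all }j\big)\ge1-\alpha .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Unlike the Bonferroni band, the rotation band adapts to $R$. The next bound does not involve $m$.

\begin{theorem}[Oracle inequality with one fold fewer]\label{thm:onefold}
For all $V\ge3$, $m$, $R$ and $\alpha'\in(0,1)$, with probability at least $1-2\alpha'/\alpha$,
\[
\hat c\le\sqrt{\frac{\nu}{\nu-1}}\,\Big(1+\frac{2t_{\nu,1-\alpha'/2}}{\sqrt\nu}\Big)\,q_{\alpha'}(R,V-1).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Diverging $V$}

To compare $\hat c$ with the oracle that has all $V$ folds, we need to know how much one fold can change the Studentized maximum. The relevant quantity is
\[
\kappa=\frac{m^{1/(V-2)}}{V-1}.
\]
Note that $\kappa\ge1/\nu$, and that $\kappa\to0$ if and only if $m^{1/V}=o(V)$.

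\begin{lemma}[Effect of one fold]\label{lem:fold}
We have $M'/M=O_p(1+\kappa)$. If $\kappa\to0$ and $w\to\infty$, then $M'/M\le1+o_p(1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

A coordinatewise argument does not give this. Once $m^{1/V}\gg\sqrt V$, one more fold can multiply the denominator of the maximizing component by a large factor. The proof instead follows $D$ along a random great circle. There it changes at speed $V^{-1/2}$, although the maximizing component may change many times.

\begin{theorem}[Oracle width]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(i)] For each $\beta>0$ there is $K=K(\alpha,\beta)$ such that, for all $V\ge3$, $m$ and $R$,
\[
P\big\{\hat c\le K(1+\kappa)\,q_\alpha(R,V)\big\}\ge1-\alpha-\beta .
\]
\item[(ii)] If $\kappa\to0$, then for each $\delta>0$,
\[
\liminf\ \inf_R\ P\big\{\hat c\le(1+\delta)\,q_\alpha(R,V)\big\}\ge1-\alpha .
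\]
\item[(iii)] If $w(R)^4/V\to0$, then $P(M\le\hat c)\to1-\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{The Price of an Unknown Correlation Matrix}\label{sec:lower}

The following bound applies to every valid rule, including rules that use the magnitudes of the pseudo-values as well as their correlations.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $\beta>0$ there is $k=k(\beta)>0$ with the following property. For all $V\ge3$ and $m\ge1$ and every valid rule $c$, there is a $\Sigma$ such that
\[
P_\Sigma\big(c>k\,m^{1/\nu}\big)\ge1-\alpha-\beta,
\]
while $q_{\alpha'}(R,V)\le\nu/\alpha'$ for all $\alpha'\in(0,1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

In particular, no valid rule satisfies Theorem~\ref{thm:onefold} with $q_{\alpha'}(R,V)$ in place of $q_{\alpha'}(R,V-1)$, even if the prefactor is any other function of $(V,\alpha,\alpha')$. In this sense, at fixed $V$ the unknown correlation costs exactly one fold.

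To summarize the cost in width, define the worst-case inflation of a rule and its best possible value by
\[
I(c)=\sup_\Sigma\frac{\med_\Sigma(c)}{q_\alpha(R,V)},\qquad I^*(V,m)=\inf_{c\text{ valid}}I(c).
\]

\begin{corollary}[Minimax inflation and the number of folds]\label{cor:minimax}
\leavevmode
\begin{enumerate}
\item[(i)] There are positive constants $k$ and $K$, depending only on $\alpha$, such that for all $V\ge3$ and $m\ge1$,
\[
k\Big(1+\frac{m^{1/(V-1)}}{V}\Big)\le I^*(V,m)\le I(\hat c)\le K\Big(1+\frac{m^{1/(V-2)}}{V}\Big).
\]
The two sides have the same order whenever $\log m\le V^2$. For fixed $V$, $I^*(V,m)\asymp m^{1/(V-1)}$.
\item[(ii)] Let $m\to\infty$. If $V\le\log m/\log\log m$, then $I^*(V,m)\to\infty$. If $V\ge(1+\epsilon)\log m/\log\log m$ for some $\epsilon>0$, then $\limsup I(\hat c)\le1$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
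\end{proof}

\section{Discussion}\label{sec:discussion}

Three requirements on $V$ can now be separated. Three folds suffice for a valid band that adapts to $R$. About $\log m/\log\log m$ folds are needed to match the oracle width. Substituting $\hat R$ for $R$ is safe in general only with $V\gg\log^2m$.

\subsection{Guidance on choosing $V$}

\citet{LEV2026} highlight slowly growing choices such as $V\asymp\log n$. Suppose the grid has $m=n^\gamma$ points for some $\gamma>0$. Even for the mean of Gaussian data, the worst-case coverage of the plug-in band then tends to zero. With the same folds the rotation band is valid and, since $\kappa\to0$, has asymptotically no inflation.

For small $V$ the guarantee has a visible price. With perfectly correlated components, bounding $C$ by the second expression in \eqref{eq:C} gives $\hat c^{\,2}\le\nu(\alpha^{-2/(\nu-1)}-1)$ for every $m$. At $\alpha=0.05$ this bounds $\hat c$ by $2.74$ for $V=20$ and by $5.05$ for $V=5$, against oracle values $2.09$ and $2.78$. On short grids the minimum with the Bonferroni value in Theorem~\ref{thm:valid} is therefore preferable.

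\subsection{Scope and limitations}

For general asymptotically linear estimators we have proved coverage with $V$ and $m$ fixed. Letting both grow with $n$ would require uniform control of the remainders and of the normal approximation to the fold averages. The lower bound concerns bands with a common multiplier of $\SE_j$, and bands that pool variance information across components are a different problem. Our bounds leave a gap when $V\to\infty$ and $\log m\gg V^2$. In the window $m^{1/V}\asymp V$ they show that the inflation is bounded but do not identify its limit. The constants are not optimized, and we report no simulations.

\appendix

\section{Proofs}\label{app:proofs}

The statistics $M$, $M'$, $C$ and $\hat R$ do not change when a column of $Z$ is rescaled. Except in the proofs for Section~\ref{sec:lower}, we therefore take $\Sigma=R$. Put $N=\max_j|X_j|$ and let $F$ be its distribution function, so that $\E N=w$. Below, $\gamma$ is a standard normal variable and $\chi_d$ is the norm of a standard Gaussian vector in $\R^d$. We use three known results.

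\begin{enumerate}
\item[(G1)] \emph{Gaussian Poincar\'e and isoperimetric inequalities} \citep{Ledoux2001}. The maximum modulus of a centered Gaussian vector with standard deviations at most $\rho$ has variance at most $\rho^2$. Also, $\Phi^{-1}\{F(t+\delta)\}\ge\Phi^{-1}\{F(t)\}+\delta$ for $\delta>0$.
\item[(G2)] \emph{Anti-concentration} \citep[Theorem~3]{CCK2015}. For all $t$ and $\delta>0$, $P(|N-t|\le\delta)\le4\delta(w+1)$.
\item[(G3)] \emph{Gordon's comparison} \citep[Lemma~3.1]{Gordon1988}. Let $G\in\R^{\nu\times d}$, $h\in\R^d$ and $\gamma$ be standard Gaussian, and let these and $\chi_\nu$ be independent. For a finite set $S$ of unit vectors and reals $\lambda_\xi$,
\[
P\big(|G\xi|+\gamma\ge\lambda_\xi\ \forall\xi\in S\big)\ge P\big(\chi_\nu+\langle h,\xi\rangle\ge\lambda_\xi\ \forall\xi\in S\big).
\]
\end{enumerate}

Write $R=(\langle\xi_j,\xi_k\rangle)$, $Y_j=G\xi_j$ and $X_j=\langle x,\xi_j\rangle$ with $x$ standard Gaussian, and take $S=\{\pm\xi_j\}$. With constant $\lambda_\xi$, (G3) gives
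\begin{equation}\label{eq:minY}
\min_j|Y_j|\ge\sqrt\nu-O_p(w).
\end{equation}
With $\lambda_\xi=\sqrt\nu\langle x,\xi\rangle/t$, applied conditionally on $x$, it gives
\begin{equation}\label{eq:gordon}
P\big\{\sqrt\nu|X_j|\le t(|Y_j|+\gamma)\ \forall j\big\}\ge P\big(N\sqrt{\nu+t^2}\le t\chi_\nu\big),\qquad t>0,
\end{equation}
because $\sqrt\nu x-th$ has the law of $\sqrt{\nu+t^2}\,x$. Finally, the index $j^*$ that maximizes $|X_j|$ is independent of $Y$, so
\begin{equation}\label{eq:N1}
M\ge N_1:=N\sqrt\nu/|Y_{j^*}|,\qquad |Y_{j^*}|\sim\chi_\nu .
\end{equation}

\subsection*{Proofs for Section~\ref{sec:plugin} (The Plug-in Band)}

\begin{lemma}\label{lem:approx}
Suppose $w^4/\nu\to0$.
\begin{enumerate}
\item[(a)] $\sup_t|P(M\le t)-F(t)|\to0$.
\item[(b)] If $U=M'\{1+O_p(\nu^{-1/2})\}$, then $\sup_t\E|P(U\le t\mid Y)-F(t)|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each fixed $K$,
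\begin{equation}\label{eq:AC}
\sup_{t>0}\big[F\{t(1+K\nu^{-1/2})\}-F(t)\big]\to0 .
\end{equation}
Indeed, for $t\le Lw$ the increment is at most $4KLw(w+1)\nu^{-1/2}$ by (G2). For $t>Lw$ it is at most $1/L$ by Markov's inequality, and $L$ is arbitrary.

Write $U_1\approx U_2$ if $\sup_tP(\{U_1\le t\}\triangle\{U_2\le t\})\to0$. By \eqref{eq:AC}, the relation $U_1\approx N$ is preserved when $U_1$ is multiplied by $1+O_p(\nu^{-1/2})$. In particular $N_1\approx N$.

We claim that $M\approx N$, which implies (a). Since $\{M\le t\}\subset\{N_1\le t\}$, it suffices to show that $P(M\le t)\ge F(t)-o(1)$ uniformly in $t$. By monotonicity and $F(Lw)\ge1-1/L$, we may restrict to $t\le Lw$ with $L$ fixed. There the right side of \eqref{eq:gordon} is at least
\[
P\big(N\sqrt{\nu+L^2w^2}/\chi_\nu\le t\big)=F(t)+o(1).
\]
On the event on the left side of \eqref{eq:gordon}, $M\le t(1+|\gamma|/\min_j|Y_j|)$. By \eqref{eq:minY}, $\min_j|Y_j|\ge\sqrt\nu/2$ with probability tending to one. Apply this with $t/(1+K\nu^{-1/2})$ in place of $t$ and use \eqref{eq:AC}. We obtain
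\[
P(M\le t)\ge F(t)-P(|\gamma|>K/2)-o(1),
\]
and the claim follows because $K$ is arbitrary.

For (b), the claim with $\nu-1$ in place of $\nu$ gives $M'\approx N':=\max_j|X_j'|$. Hence $U\approx N'$, and it suffices to treat $U=N'$. Let $\omega_1,\dots,\omega_\nu$ be a uniformly random orthonormal basis of $\R^\nu$, independent of $Y$. Then $P(N'\le t\mid Y)$ is the conditional mean, given $Y$, of
\[
\frac1\nu\sum_{i=1}^\nu\mathbf 1\Big\{\max_j|\langle\omega_i,Y_j\rangle|\le t\Big\}.
\]
Unconditionally these indicators are i.i.d.\ with mean $F(t)$. So $P(N'\le t\mid Y)$ has mean $F(t)$ and variance at most $1/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
Let $\hat F$ be the distribution function of $M$ computed with $\hat R$ in place of $R$. Then $\hat q$ is its $(1-\alpha)$-quantile.

(i) Given $Y$, the variable $\mu=\max_j|\langle g,a_j\rangle|$ is the maximum modulus of a $\Normal_m(0,\hat R)$ vector. Since $\E\max_j|\langle g,Y_j\rangle|\le\sqrt\nu\,w$, \eqref{eq:minY} gives $w(\hat R)=O_p(w)$. Lemma~\ref{lem:approx}(a) holds along all sequences, so its error is uniformly small once $w^4/\nu$ is small. Applying it to $\hat R$ gives
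\[
\sup_t|\hat F(t)-P(\mu\le t\mid Y)|=o_p(1).
\]
Next, $\mu=|g|M'/\sqrt{\nu+M'^2}$, and $M'=O_p(w)$ by Lemma~\ref{lem:approx}(b). Hence $\mu=M'\{1+O_p(\nu^{-1/2})\}$, and Lemma~\ref{lem:approx}(b) applies to $\mu$.

For small $\epsilon>0$ choose $t_\pm$ with $F(t_\pm)=1-\alpha\pm\epsilon$. We have shown that $\hat F(t_\pm)=1-\alpha\pm\epsilon+o_p(1)$, so $t_-\le\hat q\le t_+$ with probability tending to one. By Lemma~\ref{lem:approx}(a), the coverage is within $\epsilon+o(1)$ of $1-\alpha$.

(ii) It suffices to prove the coverage statements for $R=I_m$. Indeed, we may then use $m'=\lceil m/\log m\rceil$ independent components and let the remaining ones be copies of the first. Copies change neither $M$ nor $\hat q$, we have $\log m'\sim\log m$, and both $R$ and $\hat R$ have an eigenvalue of at least $m-m'$.

So let $R=I_m$. Fix $K>0$ and define $t$ by $P(|t_\nu|>t)=p:=K/m$. Then $P(M\le t)\to e^{-K}$. Student tails are heavier than normal tails, so $t^2\ge(2-o(1))\log m$. If $\hat F(t)\ge1-\alpha$ with probability tending to one, then
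\begin{equation}\label{eq:covK}
\limsup P(M\le\hat q)\le e^{-K}.
\end{equation}

The plug-in experiment has columns $\Gamma a_j$, where $\Gamma$ is an independent $V\times\nu$ standard Gaussian matrix. Let $h$ be its first row and $\Gamma'$ the remaining square block. Put
\[
S(\Gamma)=\{a\in\R^\nu:|a|=1,\ \sqrt\nu|\langle h,a\rangle|>t|\Gamma'a|\},
\]
and let $\pi$ be the uniform measure of $S(\Gamma)$. Each fixed unit vector belongs to $S(\Gamma)$ with probability $p$. The $a_j$ are i.i.d.\ uniform, so $\E\hat F(t)=\E(1-\pi)^m$. For two independent copies of $\Gamma$, let $\pi_1$, $\pi_2$ and $\pi_{12}$ be the measures of the two sets and of their intersection. Then
\begin{align*}
\Var\hat F(t)&=\E\big[(1-\pi_1-\pi_2+\pi_{12})^m-(1-\pi_1-\pi_2+\pi_1\pi_2)^m\big]\\
&\le m\,\E\pi_{12}=mp^2\to0 .
\end{align*}
Thus \eqref{eq:covK} holds whenever $\liminf\E(1-\pi)^m>1-\alpha$.

Let $E$ be an event that is invariant under right multiplication of $\Gamma$ by orthogonal matrices, and let $a_0=(1,0,\dots,0)$. Then
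\[
\E(\pi\mathbf 1_E)=pb,\qquad b=P\{E\mid a_0\in S(\Gamma)\}.
\]
This conditioning affects only the direction of the first column of $\Gamma$. Writing $\chi_V$ for the length of that column, it forces
\begin{equation}\label{eq:forced}
h_1^2\ge\frac{\chi_V^2t^2}{\nu+t^2},\qquad|\Gamma'a_0|\le\frac{\sqrt\nu\,\chi_V}{t}.
\end{equation}
If $\nu\to\infty$, take $E=\{|h|^2\le\nu+y\sqrt{2\nu}\}$ with $y$ fixed. The central limit theorem and \eqref{eq:forced} give $P(E)\to\Phi(y)$ and $\limsup b\le\Phi(y-\sqrt2\lambda)$.

Suppose $\lambda<\infty$, so that $\nu\to\infty$. Take $y=0$ and apply Jensen's inequality separately on $E$ and on its complement:
\[
\E(1-\pi)^m\ge\tfrac12e^{-2Kb}+\tfrac12e^{-2K(1-b)}-o(1)\ge e^{-K}\cosh(Kd)-o(1),
\]
where $d=1-2\Phi(-\sqrt2\lambda)>0$. For $K$ slightly larger than $-\log(1-\alpha)$ we have $e^{-K}<1-\alpha<e^{-K}\cosh(Kd)$, and \eqref{eq:covK} gives the claim.

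Suppose $\lambda=\infty$. By passing to subsequences, assume that $\nu\to\infty$ or that $\nu$ is constant. In the first case take $y$ large. In the second, let $E$ be the event that the least singular value of $\Gamma'$ exceeds a small constant. In both cases $P(E)$ can be made arbitrarily close to one while $b\to0$, by \eqref{eq:forced}. Since $\E(1-\pi)^m\ge P(E)-Kb$, inequality \eqref{eq:covK} holds for every $K$, and the coverage tends to zero.

The final assertion follows from (i) with $w^2\le2\log(2m)$, and from (ii) along subsequences.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:rotation} (The Rotation Band)}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Define $\theta\in[0,\pi/2)$ by $\tan\theta=M/\sqrt\nu$. Then $z_j/|z_j|=(\sin\phi_j,a_j\cos\phi_j)$ with $|\phi_j|\le\theta$. If $M(u)\ge M$, then $|\langle u,z_j\rangle|\ge|z_j|\sin\theta$ for some $j$. Hence
\begin{equation}\label{eq:env}
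s\sin\phi+\mu\cos\phi\ge r\sin\theta\quad\text{for some }\phi\in[0,\theta].
\end{equation}
By Cauchy--Schwarz, $\sin^2\theta\le(s^2+\mu^2)/r^2$. In the second case of \eqref{eq:C}, this says that $M\le C$.

In the first case $s^2+\mu^2\le sr$, so $\sin^2\theta\le s^2/(s^2+\mu^2)$, that is, $\tan\theta\le s/\mu$. The left side of \eqref{eq:env} is then nondecreasing on $[0,\theta]$. So \eqref{eq:env} holds at $\phi=\theta$, which gives $\tan\theta\le\mu/(r-s)$ and again $M\le C$.

For the two-sided bound, note that $|g|^2=r^2-s^2$ and $M'=\sqrt\nu\,\mu/\sqrt{|g|^2-\mu^2}$. In the first case $C/M'=\sqrt{|g|^2-\mu^2}/(r-s)$. This is at least one, because $|g|^2-\mu^2\ge r(r-s)$, and at most $|g|/(r-s)=(r+s)/|g|$. In the second case
\[
1\le\frac C{M'}=\sqrt{1+\frac{s^2}{\mu^2}}\le\sqrt{\frac r{r-s}}\le\frac{r+s}{|g|}.
\]
Finally, $r+s\le|g|+2s$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:properties} (Properties of the Rotation Band)}

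\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Given $Z$, let $p(u)$ be the uniform measure of $\{u':M(u')\ge M(u)\}$. The set $\{u:p(u)\le\alpha\}$ has measure at most $\alpha$. The law of $Z$ is invariant under left multiplication by orthogonal matrices, so $P\{p(e_0)\le\alpha\}\le\alpha$.

If $M>\hat c$, Lemma~\ref{lem:envelope} gives
\[
p(e_0)\le P(C\ge M\mid Z)\le P(C>\hat c\mid Y)\le\alpha .
\]
Given $Z$ and for uniform $u$, $M(u)$ is the maximum of $m$ variables that are each distributed as $|t_\nu|$. So $M>t_{\nu,1-\alpha/(2m)}$ also implies $p(e_0)\le\alpha$. This proves validity of $\hat c$ and of the minimum.

For $\hat c_B$, let $u_1,\dots,u_B$ be the directions of the draws and let $\ell=\lfloor\alpha(B+1)\rfloor$. The same invariance shows that $M,M(u_1),\dots,M(u_B)$ are exchangeable. If $M>\hat c_B$, then by Lemma~\ref{lem:envelope} at most $\ell-1$ draws have $M(u_b)\ge M$. This has probability at most $\ell/(B+1)\le\alpha$.
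\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jack}]
Under Assumption~\ref{ass:AL}, the errors $\sqrt n\{\hat\Psi_j(P_n)-\Psi_j\}$ and the scaled centered pseudo-values converge jointly in law to $(X,Y)$, in the coordinates of Section~\ref{sec:notation}. The Studentized maximum and $\hat c_B$ are almost surely continuous functions of these variables and of the draws. They therefore converge jointly in law to their versions in the Gaussian fold model. Given $Y$ and the draws, $M$ has no atoms, so $P(M=\hat c_B)=0$. The coverage thus converges to $P(M\le\hat c_B)\ge1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onefold}]
Let $t$ be the stated bound. By Lemma~\ref{lem:envelope}, the law of \eqref{eq:Mprime} and $\sqrt\nu g_0/|g|\sim t_\nu$, we have $P(C>t)\le2\alpha'$. The event $\hat c>t$ implies $P(C>t\mid Y)>\alpha$. By Markov's inequality it has probability at most $2\alpha'/\alpha$.
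\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Use the coordinates $z_j=(X_j,X_j',Y_j')$, with first two basis vectors $e_0$ and $e_1$. Put
\[
\tau=\frac M{\sqrt\nu},\qquad\tau'=\frac{M'}{\sqrt\nu},\qquad\tau''=\max_j\frac{|X_j|}{|Y_j'|},\qquad\rho=\max_j\frac1{|Y_j'|}.
\]

\emph{Step 1: the distance along a great circle.}
Let $f(\phi)=D(e_0\cos\phi+e_1\sin\phi)$, so that $f(0)=\arccot\tau$. By rotation invariance, $f$ is a stationary Lipschitz process. Its law does not change if $(e_0,e_1)$ is replaced by a uniformly random orthonormal pair $(u,u')$ independent of $Z$. The function $D$ is $1$-Lipschitz, so it is almost surely differentiable at $u$, with gradient of norm at most one. Given $Z$ and $u$, the vector $u'$ is uniform on the unit sphere of a $\nu$-dimensional tangent space. Hence $\E f'(0)^2\le1/\nu$. Define
\[
H=\sup_{\phi\ne0}\frac{|f(\phi)-f(0)|}{|\phi|}.
\]
The maximal ergodic inequality, applied to $|f'|$ in both directions, gives $P(H>y)\le2\E|f'(0)|/y$. Thus $H=O_p(\nu^{-1/2})$.

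\emph{Step 2: two comparisons.}
Let $\phi_j=\arctan(X_j'/X_j)$. The vector $e_0\cos\phi_j+e_1\sin\phi_j$ is parallel to $(X_j,X_j',0)$, so
\[
\cot f(\phi_j)\ge\frac{(X_j^2+X_j'^2)^{1/2}}{|Y_j'|}.
\]
For the index attaining $\tau'$, this gives $\arccot\tau\le\arccot\tau'+\pi H/2$. If $\tau'>\tau$, the sine of $\arccot\tau-\arccot\tau'$ equals $(\tau'-\tau)/\sqrt{(1+\tau^2)(1+\tau'^2)}$. Therefore, in all cases,
\begin{equation}\label{eq:compA}
\tau'-\tau\le\tfrac\pi2H(1+\tau)(1+\tau').
\end{equation}
For the index $J$ attaining $\tau''$, we have $f(\phi_J)\le1/\tau''$ and $|\phi_J|\le|X_J'|/|X_J|\le\rho|X_J'|/\tau''$. Also $f(0)\ge\sin f(0)\ge1/(1+\tau)$. Hence $f(0)\le f(\phi_J)+H|\phi_J|$ yields
\begin{equation}\label{eq:compB}
\tau''\le(1+H\rho|X_J'|)(1+\tau).
\end{equation}

\emph{Step 3: sizes of the terms.}
With $d=\nu-1$, the Chernoff bound $P(\chi_d^2\le yd)\le(ey)^{d/2}$ and a union bound give
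\[
\rho=O_p\big(m^{1/d}/\sqrt d\,\big)=O_p(\kappa\sqrt\nu).
\]
The index $J$ is independent of $X'$, so $X_J'$ is standard normal. Given $Y'$, the variables $\tau'$ and $\tau''$ are i.i.d.\ with variance at most $\rho^2$, by (G1). So $(\tau'-\tau'')/\rho=O_p(1)$. Finally, (G1) gives $w/N\le1+|N-w|/|X_1|=O_p(1)$, and then \eqref{eq:N1} gives $w/M=O_p(1)$.

Given $\epsilon>0$, there is thus a constant $K=K(\epsilon)\ge1$ such that, with probability at least $1-\epsilon$,
\[
\tfrac\pi2H\le\frac K{\sqrt\nu},\qquad H\rho|X_J'|\le K\kappa,\qquad\tau'-\tau''\le K\kappa\sqrt\nu,\qquad M\ge\frac wK\ge\frac1{2K}.
\]

\emph{Step 4: conclusion.}
Work on this event. From \eqref{eq:compB}, $\tau'\le(1+K\kappa)(1+\tau)+K\kappa\sqrt\nu$. Dividing by $\tau$ gives
\begin{equation}\label{eq:large}
\frac{M'}M-1\le\frac{\sqrt\nu}M+K\kappa\Big(1+\frac{2\nu}M\Big).
\end{equation}
Suppose next that $\nu\ge16K^2$ and $M\le\nu/(4K)$. Then $\frac\pi2H(1+\tau)\le1/2$, so \eqref{eq:compA} gives $1+\tau'\le2(1+\tau)$. Substituting this back into \eqref{eq:compA} gives $\tau'-\tau\le4K(1+\tau^2)/\sqrt\nu$, that is,
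\begin{equation}\label{eq:small}
\frac{M'}M-1\le\frac{4K}M+\frac{4KM}\nu .
\end{equation}

When the conditions for \eqref{eq:small} hold, its right side is at most $8K^2+1$. When they fail, $\nu/M\le32K^3$, and the right side of \eqref{eq:large} is at most a constant times $1+\kappa$. This proves the first assertion.

Now let $\kappa\to0$ and $w\to\infty$. Then $\nu\to\infty$. If $M\le\nu\kappa^{1/4}$, then \eqref{eq:small} eventually applies and its right side is at most $4K^2/w+4K\kappa^{1/4}$. If $M>\nu\kappa^{1/4}$, then by $\nu^{-1}\le\kappa$ the right side of \eqref{eq:large} is at most $\kappa^{1/4}+K\kappa+2K\kappa^{3/4}$. Both bounds tend to zero, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $q=q_\alpha(R,V)$. For any constant $y>0$, the event $\hat c>yM$ implies $P(C>yM\mid Z)>\alpha$. Markov's inequality and $P(M\le q)=1-\alpha$ give
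\begin{equation}\label{eq:markov}
P(\hat c\le yq)\ge1-\alpha-\alpha^{-1}P(C>yM).
\end{equation}

(i) By Lemmas~\ref{lem:envelope} and~\ref{lem:fold}, $C/M=O_p(1+\kappa)$. Take $y=K(1+\kappa)$ in \eqref{eq:markov}, with $K$ large.

(iii) By Lemma~\ref{lem:envelope}, $C=M'\{1+O_p(\nu^{-1/2})\}$. So Lemma~\ref{lem:approx}(b) applies to $C$, and the argument with $t_\pm$ in the proof of Theorem~\ref{thm:plugin}(i) gives the claim.

(ii) It suffices to treat sequences of matrices along which $w\to\infty$ or $w$ is bounded. If $w\to\infty$, then $C/M\le1+o_p(1)$ by Lemmas~\ref{lem:envelope} and~\ref{lem:fold}, and we take $y=1+\delta$ in \eqref{eq:markov}.

If $w$ is bounded, Lemma~\ref{lem:approx} applies, and part (a) gives $F(q)\to1-\alpha$. Since $q\ge\Phi^{-1}(1-\alpha/2)>0$, (G1) gives $\liminf F\{(1+\delta)q\}>1-\alpha$. By part (b), $P\{C\le(1+\delta)q\mid Y\}>1-\alpha$ with probability tending to one. On that event $\hat c\le(1+\delta)q$.
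\end{proof}

\subsection*{Proofs for Section~\ref{sec:lower} (The Price of an Unknown Correlation Matrix)}

We use two facts about a $\nu\times\nu$ standard Gaussian matrix $A$ \citep[Section~3.2]{Muirhead1982}. The matrix $AA^\top$ has density $\psi(W)\propto(\det W)^{-1/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone. For an independent standard Gaussian vector $b$, the norm $|A^{-1}b|$ is distributed as $\chi_\nu/|\gamma|$, with independent numerator and denominator. In particular,
\begin{equation}\label{eq:hotelling}
P(|A^{-1}b|\ge y)\le\sqrt\nu/y,\qquad y>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\beta<1$. Put $\epsilon=\beta/3$.

\emph{Step 1: two priors.}
For $\delta\in[0,1]$, draw $\xi_1,\dots,\xi_m\in\R^V$ independently from $\Normal_V\{0,\operatorname{diag}(1,\dots,1,\delta^2)\}$, and set $\Sigma=(\langle\xi_j,\xi_k\rangle)$. Let
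\[
G=\begin{pmatrix}x^\top&x_0\\A&b\end{pmatrix}
\]
be an independent $V\times V$ standard Gaussian matrix, with $A$ of size $\nu\times\nu$, and put $z_j=G\xi_j$. Given the $\xi_j$, this is the Gaussian fold model with covariance $\Sigma$. Let $P_\delta$ denote the joint law. We compare $\delta=0$ with $\delta=\epsilon/\sqrt\nu$.

\emph{Step 2: the oracle value is small when $\delta=0$.}
In this case $X_j=x^\top A^{-1}Y_j$, so $M\le\sqrt\nu\,|(A^\top)^{-1}x|$ whatever the $\xi_j$ are. By \eqref{eq:hotelling}, every $\Sigma$ drawn from this prior satisfies $q_{\alpha'}(R,V)\le\nu/\alpha'$ for all $\alpha'$.

\emph{Step 3: the pseudo-values cannot distinguish the priors.}
From now on $\delta=\epsilon/\sqrt\nu$. Given $G$, the $Y_j$ are i.i.d.\ $\Normal_\nu(0,W_\delta)$ under $P_\delta$, where $W_\delta=AA^\top+\delta^2bb^\top$. Under $P_0$ they are i.i.d.\ $\Normal_\nu(0,W_0)$. So, for every $m$, the total variation distance between the two laws of $Y$ is at most that between the laws of $W_\delta$ and $W_0$.

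Given $b$, the density of $W_\delta$ is $\psi(W-\delta^2bb^\top)$. Wherever $W-\delta^2bb^\top$ is positive definite, this is at least $\psi(W)$, because the subtraction lowers both the determinant and the trace. The total variation distance is therefore at most
\[
P\big(W_0-\delta^2bb^\top\text{ is not positive definite}\big)=P\big(\delta|A^{-1}b|\ge1\big)\le\epsilon,
\]
by \eqref{eq:hotelling}.

\emph{Step 4: the maximum is large under $P_\delta$.}
Given $G$, the $z_j$ are i.i.d.\ Gaussian. Put $L=|A^{-1}b|$. The variance of $X_1$ given $(G,Y_1)$ is the Schur complement
\[
\varsigma^2=\frac{\delta^2(\det G)^2}{\det W_\delta}=\frac{\delta^2(x_0-x^\top A^{-1}b)^2}{1+\delta^2L^2}\ge\frac{(x_0-x^\top A^{-1}b)^2}{1+L^2}\cdot\frac{\delta^2L^2}{1+\delta^2L^2}.
\]
The first factor on the right is a $\chi_1^2$ variable, and $\delta L$ is distributed as $\epsilon/|t_\nu|$. Also $\E\|G\|_{\rm op}\le2\sqrt V$. Hence there is $k_1\in(0,\epsilon]$, depending only on $\epsilon$, such that
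\[
\varsigma\sqrt\nu/\|G\|_{\rm op}\ge k_1
\]
with probability at least $1-\epsilon$.

Fix such a $G$ and let $t\ge k_1$. Shifting a centered normal variable can only make its modulus stochastically larger, and $\|W_\delta\|_{\rm op}\le\|G\|_{\rm op}^2$. Therefore
\begin{align*}
P_\delta\big(\sqrt\nu|X_1|>t|Y_1|\bigm|G\big)
&\ge P_\delta\big(|X_1|>\varsigma\sqrt\nu,\ |Y_1|\le\varsigma\nu/t\bigm|G\big)\\
&\ge P(|\gamma|>\sqrt\nu)\,P(\chi_\nu\le k_1\sqrt\nu/t)\\
&\ge\big\{P(\gamma>1)\,P(|\gamma|\le k_1/t)\big\}^\nu\ge\Big(\frac{k_1}{14t}\Big)^\nu .
\end{align*}
The third inequality follows by writing $\sqrt\nu\gamma$ and $\chi_\nu^2$ as sums of $\nu$ i.i.d.\ terms and constraining each term.

Take $k=\epsilon k_1/14$ and $t=km^{1/\nu}$. If $t\ge k_1$, the last bound equals $\epsilon^{-\nu}/m$, so $P_\delta(M\le t)\le\epsilon+e^{-1/\epsilon}\le2\epsilon$. If $t<k_1$, then $P_\delta(M\le t)\le P(|t_\nu|\le\epsilon)\le\epsilon$.

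\emph{Step 5: conclusion.}
Validity gives $P_\delta(M>c)\le\alpha$, so $P_\delta(c\le t)\le\alpha+2\epsilon$ by Step~4. By Step~3, $P_0(c\le t)\le\alpha+3\epsilon$. This probability is an average over the prior with $\delta=0$. Some $\Sigma$ covered by Step~2 therefore has $P_\Sigma(c\le t)\le\alpha+\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
(i) Fix $0<\beta<1/2-\alpha$. Theorems~\ref{thm:valid} and~\ref{thm:upper}(i) give the upper bounds. Theorem~\ref{thm:lower} gives $I^*\ge k(\beta)\,\alpha\,m^{1/\nu}/\nu$.

Next let all components be identical. Then $M\sim|t_\nu|$, and every valid rule has
\[
P(c\le\beta)\le\alpha+P(|t_\nu|\le\beta)<1/2 .
\]
Hence $I^*\ge\beta/t_{2,1-\alpha/2}$. Averaging the two lower bounds gives the stated one.

The ratio of $m^{1/(V-2)}$ to $m^{1/(V-1)}$ is at most $e^{9/2}$ when $\log m\le V^2$. For fixed $V$, the Bonferroni value $t_{\nu,1-\alpha/(2m)}=O(m^{1/\nu})$ is a valid rule, and $q_\alpha(R,V)\ge\Phi^{-1}(1-\alpha/2)$. So $I^*=O(m^{1/\nu})$.

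(ii) If $V\le\log m/\log\log m$, then $m^{1/(V-1)}/V\ge\log\log m\to\infty$, and (i) applies. For the second statement, $\kappa$ is decreasing in $V$. At $V=(1+\epsilon)\log m/\log\log m$ it equals $(\log m)^{-\epsilon/(1+\epsilon)+o(1)}$, which tends to zero. Theorem~\ref{thm:upper}(ii) and $1-\alpha>1/2$ complete the proof.
\end{proof}

\end{document}
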